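# On a Short Proof of Consistency of Spectral Clustering for Sparse Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the misclustering bound for adjacency spectral clustering in stochastic block models with expected degrees as small as $\log n$. The main difficulty is to bound the spectral norm of the centered adjacency matrix without a logarithmic loss. We do so by letting the matrix act on low-degree polynomials in the edge variables. The bound then follows from the Cauchy–Schwarz inequality and the fact that the degrees of a graph sum to twice its number of edges. A projection argument converts it into a bound on the clustering error. The proof treats all densities at once, gives explicit constants, and uses no probabilistic tail bound other than Markov's inequality.

## 1 Introduction

Many networks consist of groups of nodes with similar patterns of connection, and a basic statistical task is to recover these groups from the observed edges. The stochastic block model [9] is the standard setting for this problem. A standard method is spectral clustering, which applies $k$-means to the rows of the matrix of leading eigenvectors of the adjacency matrix $A$.

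The main theorem of [1] bounds the error of this method when the expected degrees grow only logarithmically in the number $n$ of nodes. Most of the difficulty lies in showing that $A$ is close to its expectation in spectral norm. For that step, [1] combines three results on random matrices [4, 13, 18]. Its final bound contains a factor $(K\wedge\sqrt{\log n})^2$, where $K$ is the number of communities, unless the degrees are of order at least $\log^4 n$. We prove the theorem from first principles, without this factor.

**Contribution of this paper** The error bound is known, including in this stronger form [12]. Our contribution is its proof, which has two parts.

1. We bound the noise matrix by a direct computation with its Bernoulli entries. No nets, enumeration of walks, symmetrization, Gaussian comparison, or control of the observed degrees are needed.
2. We pass from the noise bound to the clustering error in one deterministic lemma, which needs neither a subspace perturbation theorem nor an aligning rotation.

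**Related work** The scheme of bounding the noise, then the eigenvectors, then the $k$-means error comes from [16, 10]. Lei and Rinaldo [12] obtain the bound without the extra factor by the combinatorial method of [6, 5]. Other proofs of the required norm bound go through Seginer's theorem [17, 7], or through moment comparison with a smaller Wigner matrix [3, 11]. In particular, our moment bound (5) is known up to the constant in its second term [11, Section 4].

The closest work in method is that of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [2]. They view a Gaussian matrix as a multiplication operator on low-degree vector polynomials and split it into parts that raise and lower the degree. Heidary [8] uses such a representation, with a degree-preserving part as well, for sparse subspace embeddings. We claim no credit for this viewpoint. What we add is that, for a random graph in its biased Fourier basis [15], all the parts are controlled by one count of degrees, which is sharp enough for expected degree $\log n$.

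In the deterministic lemma, the projection identity (9) and the device of labeling clusters by a map not assumed to be bijective appear in the analysis of Laplacian clustering by Macgregor and Sun [14]. The low-rank approximation step preceding them is standard.

## 2 Stochastic block model and spectral clustering

Let $n\ge2$, and partition $[n]=\{1,\dots,n\}$ into nonempty communities $G_1,\dots,G_K$ of sizes $n_1,\dots,n_K$. The membership matrix $\Psi\in\{0,1\}^{n\times K}$ has $\Psi_{ik}=1$ exactly when $i\in G_k$. Given a symmetric $B\in[0,1]^{K\times K}$, put $P=(p_{ij})=\Psi B\Psi^T$. Under the model $(\Psi,B)$, the matrix $A=(a_{ij})$ is symmetric with zero diagonal, and the variables $a_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, $i<j$, are independent.

**Additional notation** We write $\|\cdot\|_2$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and entrywise $\ell_1$ norms. The rows of $X$ indexed by $G$ form the matrix $X_{G\cdot}$. The set $\mathbb M^{n\times K}$ consists of the $n\times K$ binary matrices with a single 1 in each row. Logarithms are natural.

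**A spectral clustering algorithm** Let $\Delta=\mathrm{diag}(\sqrt{n_1},\dots,\sqrt{n_K})$, $U=\Psi\Delta^{-1}$ and $\tilde B=\Delta B\Delta$. Then

$$P=U\tilde BU^T,\qquad U^TU=I_K. \tag{1}$$

For $i\in G_k$, row $i$ of $U$ has the value $n_k^{-1/2}$ in position $k$ and zeros elsewhere. The algorithm studied in [1] estimates the column space of $U$ from $A$ and clusters the rows of the estimate.

> **Algorithm 1: Spectral clustering**
>
> **Input:** $A$, $K$, and a tolerance $\epsilon\ge0$.
>
> 1. Form $\hat U\in\mathbb R^{n\times K}$ from orthonormal eigenvectors of $A$ for the $K$ eigenvalues largest in absolute value, breaking ties arbitrarily.
> 2. Find any $\hat\Psi\in\mathbb M^{n\times K}$ and $\hat X\in\mathbb R^{K\times K}$ such that
> $$\|\hat U-\hat\Psi\hat X\|_F^2\le(1+\epsilon)\min_{\Phi\in\mathbb M^{n\times K},\,X\in\mathbb R^{K\times K}}\|\hat U-\Phi X\|_F^2. \tag{2}$$
>
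> **Output:** $\hat\Psi$.

## 3 Analysis

As in [1], let $\alpha_n$ be the largest entry of $B$, and let $\lambda_n$ be the smallest absolute eigenvalue of $B/\alpha_n$. Both are assumed positive. Let $n_{\min}$ and $n_{\max}$ be the smallest and largest community sizes, and set

$$\gamma_n=\alpha_n\lambda_nn_{\min},\qquad \rho_n=\frac{Kn}{\alpha_n\lambda_n^2n_{\min}^2}=\frac{Kn\alpha_n}{\gamma_n^2}. \tag{3}$$

### 3.1 Consistency of clustering

**Definition 1.** *The misclustering rate of $\hat\Psi$ is $\mathrm{Err}_n(\hat\Psi,\Psi)=(2n)^{-1}\min_J\|\hat\Psi-\Psi J\|_1$, where $J$ ranges over the $K\times K$ permutation matrices.*

We now state the theorem and the two lemmas behind it. Complete proofs follow in the Supplementary Material.

**Theorem 2** (Misclustering bound)**.** *For $a,r>0$ and $\epsilon\ge0$ there is an explicit constant $c_0=c_0(a,r,\epsilon)$ with the following property. Suppose that $A$ is drawn from the model $(\Psi,B)$ and*

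$$\alpha_n\ge a\frac{\log n}{n},\qquad \rho_n<c_0^{-1}. \tag{4}$$

*Then, with probability at least $1-n^{-r}$, every output $\hat\Psi$ of Algorithm 1 admits a permutation matrix $J$ for which*

$$\sum_{k=1}^K\frac{\|\hat\Psi_{G_k\cdot}-\Psi_{G_k\cdot}J\|_1}{n_k}\le\frac{2c_0Kn}{\alpha_n\lambda_n^2n_{\min}^2},\qquad \mathrm{Err}_n(\hat\Psi,\Psi)\le\frac{c_0Kn_{\max}}{\alpha_n\lambda_n^2n_{\min}^2}.$$

**Remark 3.** Theorem 2 contains Theorem 3 of [1]. That result asserts probability $1-2n^{-r}$, and multiplies $\rho_n$ in (4) and both error bounds by $\kappa^2$. Here $\kappa=K\wedge\sqrt{\log n}$ in general, and $\kappa=1$ when $\alpha_n\ge a\log^4n/n$. For $n\ge3$ we have $\kappa\ge1$ and $\log^4n\ge\log n$, so both versions follow. For smaller $n$ that result is vacuous with our $c_0$. If $n=1$, its probability bound is negative. If $n=2$, then $\lambda_n^2\le K$ gives $\kappa^2\rho_n\ge(\log2)/2>c_0^{-1}$.

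The first lemma holds for any graph with independent edges.

**Lemma 4** (Norm of the noise matrix)**.** *Let $W=A-\mathbb EA$ and $d=\max_j\sum_{i\ne j}p_{ij}(1-p_{ij})$. For every integer $m\ge1$,*

$$\mathbb E\|W\|^{2m}\le n\big(2\sqrt d+2\sqrt{2m}\big)^{2m}. \tag{5}$$

Each column of $W^m$ arises from a constant vector by $m$ multiplications by $W$, and every intermediate vector is a polynomial of degree at most $m$ in the edges. It is therefore enough to bound how much one multiplication increases the mean square of such a polynomial. Its monomials are indexed by graphs with at most $m$ edges. The only property of these graphs that we use is that their degrees sum to at most $2m$.

The second lemma is deterministic.

**Lemma 5** (From noise to Hamming error)**.** *Suppose that*

$$\theta:=16(2+\epsilon)K\|A-P\|^2/\gamma_n^2<1.$$

*Then every output $\hat\Psi$ of Algorithm 1 admits a permutation matrix $J$ with*

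$$\sum_{k=1}^K n_k^{-1}\|\hat\Psi_{G_k\cdot}-\Psi_{G_k\cdot}J\|_1\le2\theta.$$

Its proof expresses the $k$-means centers in the coordinates of $U$ and labels each center by its largest coordinate.

### 3.2 Comparison with existing proofs

Any of the known sharp norm bounds gives a short proof of Theorem 2 if it is taken as a black box. The table lists what each route requires once the proof of that bound is included.

| Route | Ingredients of the norm bound |
|---|---|
| [1] | A degree tail bound, the combinatorial estimate of [4], the matrix Bernstein inequality [18], and the walk count of [13] |
| [12] | A net of the sphere, a split into light and heavy pairs, degree and discrepancy bounds, and a dyadic case analysis |
| [7] | Convex ordering, symmetrization, Seginer's theorem [17], a maximum degree bound, and Talagrand's inequality |
| [3, 11] | Classification of closed walks by shape, comparison with a smaller Wigner matrix, and a separate norm bound for that matrix |
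| Via [2] | An operator bound for Gaussian matrices, followed by a transfer to sparse Bernoulli entries (for example, symmetrization, conditional Gaussian comparison, a maximum degree bound and concentration) |
| Lemma 4 | An orthonormal expansion, Cauchy–Schwarz, and the degree sum formula |

For the deterministic part, [1] uses a curvature inequality for principal subspaces [19], a matrix dilation to handle negative eigenvalues, an aligning rotation, and a separate $k$-means lemma. The argument in [12] also uses a subspace perturbation bound, a rotation and a $k$-means lemma. Lemma 5 replaces these steps by a dimension count, Pythagoras' theorem and the triangle inequality.

## 4 Discussion

The split into density regimes in [1], and the factor $K\wedge\sqrt{\log n}$, come from the norm estimates used there. Neither arises when one computes directly with the edge variables. In our proof, the lower bound on $\alpha_n$ is used only to absorb a term $\sqrt{\log n}$ into $\sqrt{n\alpha_n}$. Since Lemma 4 does not use the block structure, it can also supply the norm bound for other models with independent edges, such as the degree corrected models of [10, 12].

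## Supplementary Material

### The constant $c_0(a,r,\epsilon)$

Theorem 2 holds with

$$c_0(a,r,\epsilon)=16(2+\epsilon)\,c(a,r)^2,\qquad c(a,r)=7\Big(1+\sqrt{(r+4)/a}\Big).$$

### Technical proofs

***Proof of Theorem 2.*** Take $m=\lceil\frac{1+r}{2}\log n\rceil$. Since $3\log n>2$, we have $2m\le(r+4)\log n$. By Lemma 4 and Markov's inequality,

$$\Pr\Big(\|W\|>2e\big(\sqrt d+\sqrt{2m}\big)\Big)\le ne^{-2m}\le n^{-r}.$$

Now $A-P=W-\mathrm{diag}(P)$, with $\|\mathrm{diag}(P)\|\le\alpha_n\le\sqrt{n\alpha_n}$. Also $d\le n\alpha_n$ and $\log n\le n\alpha_n/a$. As $1+2e<7$, with probability at least $1-n^{-r}$ we have

$$\|A-P\|\le c(a,r)\sqrt{n\alpha_n}.$$

On this event $\theta\le c_0\rho_n<1$, so Lemma 5 gives the first bound. Multiplying it by $n_{\max}/(2n)$ and using $n_k\le n_{\max}$ gives the second. $\square$

***Proof of Lemma 4.*** Put $\sigma_{ij}=\sqrt{p_{ij}(1-p_{ij})}\le1/2$. Let $\mathcal E$ be the set of unordered pairs $ij$ with $i\ne j$ and $\sigma_{ij}>0$. All entries of $W$ outside $\mathcal E$ vanish almost surely. By independence, the variables

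$$\chi_S=\prod_{ij\in S}\frac{W_{ij}}{\sigma_{ij}},\qquad S\subseteq\mathcal E,$$

are orthonormal. From $a_{ij}^2=a_{ij}$ we get $W_{ij}^2=\sigma_{ij}^2+(1-2p_{ij})W_{ij}$. Writing $S\pm ij$ for $S$ with the edge $ij\in\mathcal E$ added or removed, it follows that

$$W_{ij}\chi_S=\begin{cases}\sigma_{ij}\chi_{S+ij},&ij\notin S,\\ \sigma_{ij}\chi_{S-ij}+(1-2p_{ij})\chi_S,&ij\in S.\end{cases} \tag{6}$$

Let $H_t$ be the space of random vectors $f=\sum_{|S|\le t}f(S)\chi_S$ with deterministic coefficients $f(S)\in\mathbb R^n$. Its norm is given by $\|f\|_{L^2}^2=\mathbb E\|f\|_2^2=\sum_{S,i}f_i(S)^2$. By (6), multiplication by $W$ maps $H_t$ into $H_{t+1}$.

Fix $f\in H_m$. Below, $S$ and $T$ range over subsets of $\mathcal E$ with at most $m$ edges. By (6) and orthonormality, for $ij\in\mathcal E$,

$$\mathbb E[W_{ij}f_if_j]=\sum_{S\ni ij}\Big\{\sigma_{ij}f_i(S)f_j(S-ij)+\sigma_{ij}f_j(S)f_i(S-ij)+(1-2p_{ij})f_i(S)f_j(S)\Big\}.$$

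Sum over ordered pairs $(i,j)$. The first two terms contribute equally, so

$$\mathbb E[f^TWf]=\sum_{S,i}f_i(S)\big(2u_i(S)+v_i(S)\big), \tag{7}$$

where

$$u_i(S)=\sum_{j:\,ij\in S}\sigma_{ij}f_j(S-ij),\qquad v_i(S)=\sum_{j:\,ij\in S}(1-2p_{ij})f_j(S).$$

Each of these two sums has $\deg_S(i)$ terms, where $\deg_S(i)$ is the degree of $i$ in the graph $S$. Moreover, $\sum_i\deg_S(i)=2|S|\le2m$. Apply Cauchy–Schwarz to each sum. In the first, substitute $T=S-ij$, so that $\deg_S(i)=1+\deg_T(i)$. This gives

$$\begin{aligned}
\sum_{S,i}u_i(S)^2&\le\sum_{T,j}f_j(T)^2\sum_{i\ne j}\sigma_{ij}^2\big(1+\deg_T(i)\big)\le\Big(d+\frac m2\Big)\|f\|_{L^2}^2,\\
\sum_{S,i}v_i(S)^2&\le\sum_{S,j}f_j(S)^2\sum_i\deg_S(i)\le2m\,\|f\|_{L^2}^2.
\end{aligned}$$

Let $L=2\sqrt d+2\sqrt{2m}$, which is at least $2\sqrt{d+m/2}+\sqrt{2m}$. Cauchy–Schwarz in (7) now yields

$$|\mathbb E[f^TWf]|\le L\|f\|_{L^2}^2\qquad\text{for all }f\in H_m.$$

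The bilinear form $(f,g)\mapsto\mathbb E[g^TWf]$ on the Euclidean space $H_m$ is symmetric, so its eigenvalues lie in $[-L,L]$. Hence $|\mathbb E[g^TWf]|\le L\|f\|_{L^2}\|g\|_{L^2}$ for all $f,g\in H_m$. Taking $g=Wf$ shows that

$$\|Wf\|_{L^2}\le L\|f\|_{L^2}\qquad\text{for all }f\in H_{m-1}.$$

Apply this $m$ times, starting from a standard basis vector $x\in H_0$, to obtain $\mathbb E\|W^mx\|_2^2\le L^{2m}$. Summing over the $n$ basis vectors and using the symmetry of $W$, we conclude that

$$\mathbb E\|W\|^{2m}=\mathbb E\|W^m\|^2\le\mathbb E\|W^m\|_F^2\le nL^{2m}.\qquad\square$$

***Proof of Lemma 5.*** Let $\eta=\|A-P\|$ and $R=I-\hat U\hat U^T$. If $K=n$, then $R=0$. Otherwise $\|RA\|$ is the $(K+1)$th largest absolute eigenvalue of $A$. Since $P$ has rank $K$, the span of $K+1$ leading eigenvectors of $A$ contains a unit vector $x$ with $Px=0$, and so $\|RA\|\le\|Ax\|_2\le\eta$. In either case, $\|RP\|\le\|RA\|+\eta\le2\eta$.

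By (1), $U=PU\tilde B^{-1}$, where $\|\tilde B^{-1}\|=\|\Delta^{-1}B^{-1}\Delta^{-1}\|\le1/\gamma_n$. Therefore

$$\delta:=\|RU\|_F\le\|RP\|\,\|U\|_F\,\|\tilde B^{-1}\|\le2\sqrt K\,\eta/\gamma_n. \tag{8}$$

The matrix $UU^T\hat U$ has the form $\Psi X$, so it competes in the minimum in (2). By Pythagoras' theorem, applied twice, its cost is

$$\|\hat U-UU^T\hat U\|_F^2=K-\|U^T\hat U\|_F^2=\|RU\|_F^2=\delta^2. \tag{9}$$

Thus $\|\hat U-\hat\Psi\hat X\|_F^2\le(1+\epsilon)\delta^2$. Set $Y=\hat X\hat U^TU$, so that

$$U-\hat\Psi Y=RU+(\hat U-\hat\Psi\hat X)\hat U^TU.$$

Using $\|\hat U^TU\|\le1$ and then (8), we obtain

$$\|U-\hat\Psi Y\|_F^2\le2\delta^2+2(1+\epsilon)\delta^2\le\theta/2. \tag{10}$$

For each $\ell\in[K]$, let $\pi(\ell)$ be the position of a largest entry in row $\ell$ of $Y$. Call a node $i\in G_k$ *mislabeled* if its cluster $\ell$ under $\hat\Psi$ has $\pi(\ell)\ne k$. Let $s_k$ be the number of mislabeled nodes in $G_k$.

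For such a node, row $i$ of $U-\hat\Psi Y$ has the entries $n_k^{-1/2}-Y_{\ell k}$ and $-Y_{\ell\pi(\ell)}$ in positions $k$ and $\pi(\ell)$. They differ by at least $n_k^{-1/2}$, so their squares sum to at least $1/(2n_k)$. Summing over the mislabeled nodes and using (10),

$$\sum_{k=1}^K\frac{s_k}{n_k}\le\theta<1.$$

A label $k$ outside the range of $\pi$ would have $s_k=n_k$, which this inequality excludes. Hence $\pi$ is a permutation. Define $J$ by $J_{k\ell}=1$ if $\pi(\ell)=k$, and $J_{k\ell}=0$ otherwise. Then $\|\hat\Psi_{G_k\cdot}-\Psi_{G_k\cdot}J\|_1=2s_k$ for every $k$, and the lemma follows. $\square$
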